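\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\title{Learning Before Interpolation:\\ The Price of Not Memorizing in Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A linear predictor can generalize long before the minimum-norm interpolator does, but only by fitting its training data badly.
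A nonlinear predictor can generalize just as early and fit perfectly.
This paper identifies a cost that neither can avoid.
We study Gaussian linear regression with unknown eigenvectors and an arbitrary spectrum $(\lambda_i)$, target, and noise level.
Learners may output any function.
We show that limiting a learner to $M\ge1$ nats of information per training example adds one explicit term to the optimal test error: the bias of ridge regression at level $\sum_{i>n}\lambda_i/(n\sqrt M)$.
This holds problem by problem, up to constant factors in error and sample size, whenever the two largest eigenvalues are comparable.
Otherwise the upper and lower bounds differ only in the top eigendirection, and they still vanish together.
The same formula with $M=\varepsilon$ gives the optimal error under $(\varepsilon,\delta)$-differential privacy for $\varepsilon\ge1$, up to logarithmic factors in sample size and with no dependence on dimension.
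At constant $\varepsilon$, the price of privacy is therefore the bias of interpolation.
In the benign-misfitting window of Ranade and Sahai, the number of nats that every accurate learner must store per example exceeds the training error of the best span predictor.
\end{abstract}

\section{Introduction}

Suppose that one direction of variance $\gamma$ carries the label and $d$ directions of variance one carry nothing.
The minimum-norm interpolator generalizes once $n\gg d/\gamma$.
Ranade and Sahai \cite{RS} showed, in a stylized design, that other linear predictors generalize already at $n\gg d/\gamma^2$.
Between the two thresholds, every accurate linear predictor has training error of order at least $1/\rho^2$, where $\rho=\gamma n/d$.
They call this \emph{benign misfitting}.

They also found a way around it.
The median of three linear predictors generalizes throughout the window and has zero training error.
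So training error is not a cost that every learner must pay.
Is there any such cost?
Or is the threshold $d/\gamma$ only a property of one estimator?

We show that the cost is \emph{memorization}: information about the particular training sample, beyond what its distribution determines.
The interpolation threshold is the point at which learning with bounded memorization per example first becomes possible, for any algorithm and any architecture.

This is not special to one spike.
Let the covariance have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\theta_i^2$ be the signal variance in eigendirection $i$.
Write $\cR_n(M)$ for the least test error attainable from $n$ examples while storing $M\ge1$ nats per example.
Our main result, for $\lambda_1\asymp\lambda_2$, is
\begin{equation}\label{eq:headline}
\cR_n(M)\ \asymp\ \cR_n(\infty)+\sum_i\theta_i^2\min\Bigl\{1,\ \frac1M\Bigl(\frac{\sum_{j>n}\lambda_j}{n\lambda_i}\Bigr)^2\Bigr\},
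\end{equation}
where $\asymp$ allows constant factors in the error and in $n$.
There is no decay condition, source condition, or bound on the signal-to-noise ratio.

The same formula governs differential privacy.
The known optimal rates for private linear regression are stated in terms of the dimension and need $n\gtrsim d$ \cite{CWZ,LKO,ISSP}.
Here we obtain the price of privacy for each Gaussian problem, however overparameterized.

Each half of \eqref{eq:headline} rests on one idea.
For the lower bound, we move a test point slightly toward the training points.
The move imitates a change of label, and only a predictor that remembers those points can tell the two apart.
For the upper bound, we show that \emph{any} learner can be distilled into a linear one whose dependence on the sample is cheap to hide.

Section~\ref{sec:warm} previews both ideas for one spike.
Section~\ref{sec:main} states the theorems.
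Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds.
Section~\ref{sec:disc} discusses consequences and limits, and Section~\ref{sec:related} places the results in the literature.
Two lemmas about Gaussian polynomials are proved in the appendices.

\section{A single-spike warm-up}\label{sec:warm}

Let $x=\sqrt\gamma\,y\,e+\xi$ in $\R^{d+1}$, with $1<\gamma\le d$.
Here $e$ is an unknown unit vector, $y\sim\cN(0,1)$ is the label, and $\xi$ is standard Gaussian on $e^\perp$.
From $n\ge10$ examples, form
\[
u=\frac{\sum_ky_kx_k}{\gamma\sum_ky_k^2}=\frac{e}{\sqrt\gamma}+\frac{\sum_ky_k\xi_k}{\gamma\sum_ky_k^2}.
\]
The first term is the true coefficient vector.
The second is a residue of expected squared length $d/(\gamma^2(n-2))$.

Now add $\cN(0,vI)$ noise to $u$.
Given $e$, the output carries at most $d/(2v\gamma^2(n-2))$ nats about the sample.
The choice $v=d/(\gamma^2n^2M)$ keeps this below $nM$, and the test error is then of order
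\begin{equation}\label{eq:warm}
\frac{d}{\gamma^2n}+\frac1{M\rho^2}.
\end{equation}

Why should a nonlinear learner also need $M\gg1/\rho^2$?
Here is the intuition.
Since $e$ is unknown, a predictor effectively sees a test point through its length and its inner products with the training points.
Reversing the sign of $y$ changes the $k$th inner product by $-2\gamma yy_k$.
Adding $\sum_k\beta_k\xi_k$ to the test point, with $\beta_k=-2\gamma yy_k/d$, has nearly the same effect and leaves the label alone.
A predictor holding $nM$ nats notices this addition with advantage at most about $|\beta|\sqrt{nM}\approx\rho\sqrt M$.
If that is small, it cannot find the sign of $y$.

\begin{remark}[A lone spike is slightly special]\label{rem:lone}
If a linear predictor $u$ has test error $\alpha$, consider
\[
f(x)=\sign\ip ux\cdot\sqrt{(|x|^2-d)_+/\gamma}.
\]
The wrong sign occurs on a Gaussian wedge of angle $O(\sqrt\alpha)$ next to $y=0$, and costs $O(\alpha^{3/2})$.
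The magnitude costs at most $\E\bigl||\xi|^2-d\bigr|/\gamma\le\sqrt{2d}/\gamma$.
When $\gamma$ is far above $\sqrt d$, the rate $(M\rho^2)^{-1}$ in \eqref{eq:warm} thus improves to $(M\rho^2)^{-3/2}$.
Our lower bound has this exponent for a lone spike, and shows that only the top eigendirection can gain in this way.
\end{remark}

\section{The memorization frontier for an arbitrary spectrum}\label{sec:main}

\subsection{Setup}

A \emph{problem} consists of $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ with $d\ge2$ and $\lambda_1\ge\dots\ge\lambda_d>0$, a nonzero $\theta\in\R^d$, and $\sigma\ge0$.
Given an orthogonal matrix $U$, an example is
\[
x=U\Lambda^{1/2}z,\qquad y=\ip\theta z+\sigma\zeta,\qquad (z,\zeta)\sim\cN(0,I_{d+1}).
\]
Thus $x$ has covariance $\Sigma=U\Lambda U^\top$, and the regression vector is $w=U\Lambda^{-1/2}\theta$.

A \emph{learner} is a randomized map from a sample $D$ of $n$ independent examples to a function $f:\R^d\to\R$, with jointly measurable evaluation.
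It may know $(\Lambda,\theta,\sigma)$, but not $U$.
Its \emph{risk} and its \emph{memorization} are
\[
\sup_U\E\bigl(f(x)-\ip wx\bigr)^2\qquad\text{and}\qquad\sup_U\frac1n\,I(f;D).
\]
The mutual information is computed with $U$ fixed, so knowledge of the distribution is not charged.
A learner is \emph{$(\varepsilon,\delta)$-private} if
$\Pr(f\in E\mid D)\le e^\varepsilon\Pr(f\in E\mid D')+\delta$
for all events $E$ and all datasets $D,D'$, Gaussian or not, that differ in one example.

Let $\cR_n(M)$ be the infimum of the risk over learners with memorization at most $M$.
Let $\cR_n(\varepsilon,\delta)$ be the infimum over $(\varepsilon,\delta)$-private learners.
Define
\[
B(t)=\sum_i\theta_i^2\min\Bigl\{1,\frac{t^2}{\lambda_i^2}\Bigr\},
\qquad
t_n(M)=\Bigl(\frac1n\sum_{i>n}\lambda_i^2\Bigr)^{1/2}+\frac1{n\sqrt M}\sum_{i>n}\lambda_i.
\]
Within a factor of four, $B(t)$ is the error of the population ridge solution $(\Sigma+tI)^{-1}\Sigma w$.
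To allow for Remark~\ref{rem:lone}, let $B^\flat(t)$ be $B(t)$ with its $i=1$ term multiplied by
\[
\max\bigl\{\lambda_2^2/\lambda_1^2,\ \min\{1,t/\lambda_1\}\bigr\}.
\]
Then
\begin{equation}\label{eq:flat}
B^\flat\ge(\lambda_2/\lambda_1)^2B\qquad\text{and}\qquad B^\flat\ge B^{3/2}/(\sqrt2\,|\theta|).
\end{equation}

Throughout, $c$, $C$, and the constants hidden in $\lesssim$ are universal.
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|u\|_A^2=u^\top Au$.

\subsection{Matching bounds}

\begin{theorem}[The price of not memorizing]\label{thm:mem}
For every problem, every $n\ge C$, and every $M\ge1$,
\begin{align*}
\cR_n(M)&\ \ge\ c\,\bigl[\cR_n(\infty)+B^\flat(t_{Cn}(M))\bigr],\\
\cR_{Cn}(M)&\ \le\ C\,\bigl[\cR_n(\infty)+B(t_n(M))\bigr].
\end{align*}
The first bound also holds for $M=\infty$.
If $\sigma=0$, the term $\cR_n(\infty)$ can be deleted from the second.
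\end{theorem}

\begin{theorem}[The price of privacy]\label{thm:dp}
For every problem, $n\ge C$, $\varepsilon\ge1$, $0<\delta\le1/(10n)$, and $n'\ge Cn\log^6(n/\delta)$,
\begin{align*}
\cR_n(\varepsilon,\delta)&\ \ge\ c\,\bigl[\cR_n(\infty)+B^\flat(t_{Cn}(\varepsilon))\bigr],\\
\cR_{n'}(\varepsilon,\delta)&\ \le\ C\,\bigl[\cR_n(\infty)+B(t_n(\varepsilon))+\delta|\theta|^2\bigr].
\end{align*}
\end{theorem}

\paragraph{Reading the two theorems.}
The level $t_n(M)$ has two parts.
Every learner pays for the first, by the case $M=\infty$.
The second is the price of forgetting.
Since $B(s+t)\le2B(s)+2B(t)$, this gives \eqref{eq:headline}.
At $M=1$, the second part is the implicit ridge penalty supplied by the spectral tail.
It is the quantity that determines the bias of the minimum-norm interpolator under the effective-rank condition of \cite{TB}.

For example, take $\lambda_i=i^{-a}$ and $d\gg n$, with constants now depending on $a$.
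If $a>1$, both parts of $t_n(1)$ have order $n^{-a}$.
Privacy at constant $\varepsilon$ then costs only logarithmic factors in sample size, for every target and noise level.
If $1/2<a<1$, the first part is still $n^{-a}$, but the second is $d^{1-a}/n$.
An unconstrained learner then has dimension-free rates, while a private learner needs $n\gg d^{1-a}$.

\begin{corollary}[Memorization in the fourth quadrant]\label{cor:spike}
In the model of Section~\ref{sec:warm}, let $n\to\infty$ with $d/\gamma^2\ll n\ll d/\gamma$.
Then $\cR_n(M)\to0$ if and only if $M\rho^2\to\infty$.
\end{corollary}

\begin{proof}
Here $\theta=e_1$, $\sigma=0$, and $n\ll d$.
For $m\asymp n$ we have $t_m(M)/\gamma\asymp\sqrt{d/(\gamma^2n)}+1/(\rho\sqrt M)$.
Apply Theorem~\ref{thm:mem} and \eqref{eq:flat}.
\end{proof}

The best span predictor in this window has training error $(1+o(1))/\rho^2$ \cite{RS}.
A nonlinear rule can remove that number from the residuals, but it reappears as stored information.

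\section{A learner that forgets cannot generalize early}\label{sec:lower}

Fix a learner that has memorization at most $M$, or is $(\varepsilon,\delta)$-private with $M=\varepsilon$ and $n\delta\le1/10$.
Draw $U$ from Haar measure.
It suffices to bound the average risk from below.
Let $Z\in\R^{n\times d}$ have the latent training vectors $Z_k$ as rows, and put
\[
g(z)=f(U\Lambda^{1/2}z).
\]
Let $N=C_0n$ for a large universal integer $C_0$, and set
\[
\tau^2=\frac1N\sum_{i>N}\lambda_i^2,\qquad L=\sum_{i>N}\lambda_i,\qquad t=t_N(M)=\tau+\frac L{N\sqrt M}.
\]
We assume $\tau>0$, since otherwise $B^\flat(t)=0$.

We use a standard consequence of the Hanson--Wright inequality and a net argument \cite{Ver}.
For any fixed $d\times d$ matrix $A$ and any $s\ge1$, with probability at least $1-2e^{-sn}$,
\begin{equation}\label{eq:hw}
\|ZAZ^\top-(\tr A)I\|\le Cs\bigl(\sqrt n\|A\|_F+n\|A\|\bigr).
\end{equation}

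\subsection{What a predictor sees}

Call $V(z)=(Z\Lambda z,\ z^\top\Lambda z)\in\R^{n+1}$ the \emph{view} of $z$.
It lists the inner products with the training inputs and the squared length.

\begin{lemma}[Only the view matters]\label{lem:view}
Given $Z$ and the training labels, the law of $g(z)$ depends on $z$ only through $V(z)$.
\end{lemma}

\begin{proof}
Suppose $V(z)=V(z')$ with $z\ne z'$.
The reflection $O$ with normal $\Lambda^{1/2}(z-z')$ exchanges $\Lambda^{1/2}z$ and $\Lambda^{1/2}z'$ and fixes each $\Lambda^{1/2}Z_k$.
Replacing $U$ by $UO$ preserves Haar measure and the training data, and exchanges the two test inputs.
\end{proof}

\begin{lemma}[Nearby views have nearby laws]\label{lem:smooth}
Fix a subspace $F$ of dimension at most four, and let $\xi$ be standard Gaussian on $F^\perp$.
With probability at least $1-2e^{-n}$ over $Z$, the following holds.
Let $z_1=a_1+\xi$ and $z_2=a_2+A\xi$, where $|a_1|\le5$, $a_2$ is arbitrary, and $A:F^\perp\to F^\perp$ has all singular values at least $1/2$.
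If
\[
\E_\xi|V(z_1)-V(z_2)|^2\le\eta^2n\tau^2,
\]
then $\TV(V(z_1),V(z_2))\lesssim\eta^{1/4}$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small.

\emph{A right inverse.}
Let $\Lambda_\tau=\diag(\min\{\lambda_i,\tau\})$.
Then $N\tau^2\le\tr\Lambda_\tau^2\le2N\tau^2$.
For the lower bound, use the first $N$ terms if $\lambda_N\ge\tau$ and the remaining terms otherwise.
Let $\Pi$ project onto $(\Lambda^{-1}\Lambda_\tau F)^\perp$, and put $G=Z\Lambda_\tau\Pi$.
By \eqref{eq:hw},
\[
GG^\top\succeq\bigl(N-4-C\sqrt{2nN}-Cn\bigr)\tau^2I\succeq n\tau^2I
\]
for large $C_0$.
The matrix $J=\Lambda^{-1}\Lambda_\tau G^\top(GG^\top)^{-1}$ maps into $F^\perp$ and satisfies
\[
Z\Lambda J=I,\qquad\|J\|\le\frac1{\sqrt n\,\tau},\qquad\|\Lambda J\|\le\frac1{\sqrt n}.
\]

\emph{Matching the inner products.}
Write $V(z_i)=(c_i(\xi),r_i(\xi))$, and put $h=c_2-c_1$ and $\hat\xi=\xi+Jh(\xi)$.
Then $c_1(\hat\xi)=c_2(\xi)$.
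The map $Jh$ is affine with $\E|Jh|^2\le\eta^2$.
Its mean and the Frobenius norm of its linear part are therefore at most $\eta$.
Pinsker's inequality gives $\TV(\hat\xi,\xi)\lesssim\eta$.

\emph{Matching the length.}
We have
\[
r_1(\hat\xi)-r_1(\xi)=2\ip{J^\top\Lambda z_1}{h}+\ip{Jh}{\Lambda Jh},
\qquad\E|J^\top\Lambda z_1|^2\le(25+n)/n.
\]
Hence $\E|r_1(\hat\xi)-r_2(\xi)|\lesssim\eta\sqrt n\,\tau$.

Now condition on $c_2(\xi)$.
Then $\xi$ is standard Gaussian on an affine subspace of codimension at most $n+4$.
Both $r_1(\hat\xi)$ and $r_2(\xi)$ are quadratic polynomials on it.
By interlacing, the $i$th eigenvalue of either quadratic part is at least $\lambda_{i+n+4}/4$.
So both conditional variances are at least $N\tau^2/8$.
Lemma~\ref{lem:quad} and Jensen's inequality show that $(c_2(\xi),r_1(\hat\xi))$ and $(c_2(\xi),r_2(\xi))$ are within $O(\eta^{1/4})$ in total variation.
The first pair is within $O(\eta)$ of $V(z_1)$.
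\end{proof}

\subsection{Tilting a test point toward the training set}

\begin{proposition}[Two slices that the predictor confuses]\label{prop:slices}
There is a universal $c_0>0$ with the following property.
Let $F$ and $\xi$ be as in Lemma~\ref{lem:smooth}.
Let $a,a'\in F$ have norm at most five, and suppose that $\Delta=a'-a$ satisfies
\[
\Lambda\Delta\in F,\qquad|\Lambda\Delta|\le c_0t,\qquad a^\top\Lambda a=a'^\top\Lambda a'.
\]
Then $\TV\bigl(g(a+\xi),g(a'+\xi)\bigr)\le1/2$, where the laws include the randomness of $g$.
\end{proposition}

\begin{proof}
Put $z=a+\xi$ and $z'=a'+\xi$.
Since $\Lambda\Delta\perp\xi$, we have $z^\top\Lambda z=z'^\top\Lambda z'$.
With probability $1-e^{-cn}$,
\begin{equation}\label{eq:q}
|Z\Lambda\Delta|\le2c_0\sqrt n\,t.
\end{equation}
If $L\le4N\tau\sqrt M$, then $t\le5\tau$, and Lemmas~\ref{lem:view} and~\ref{lem:smooth} finish the proof for small $c_0$.
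So assume $L>4N\tau\sqrt M$.
Then $t\le5L/(4N\sqrt M)$.

\emph{The tilt.}
Let $P$ project onto $\spn\{e_i:i>2N\}\cap F^\perp$, and put $\ell=\tr(\Lambda P)$.
We have $\lambda_{2N}\le\tau$ and $\sum_{N<i\le2N}\lambda_i\le N\tau$.
Therefore
\[
\ell\ge L-N\tau-4\tau\ge L/2,\qquad\|\Lambda P\|\le\tau,\qquad\|\Lambda P\|_F^2\le N\tau^2.
\]
Set $\beta=Z\Lambda\Delta/\ell$ when \eqref{eq:q} holds, and $\beta=0$ otherwise.
For $C_0\ge5$,
\begin{equation}\label{eq:beta}
|\beta|\le c_0/\sqrt{nM}.
\end{equation}
With $\kappa=\sqrt{1-|\beta|^2}$, define
\[
z^\circ=z+(\kappa-1)P\xi,\qquad p=PZ^\top\beta,\qquad\tilde z=z^\circ+p.
\]
We show that $g(\tilde z)$ is close in law to both $g(z')$ and $g(z)$.

\emph{The tilt imitates the shift.}
By \eqref{eq:hw}, with probability $1-O(e^{-n})$,
\[
\|Z\Lambda PZ^\top-\ell I\|+\|ZP\Lambda PZ^\top-\ell I\|\lesssim n\tau,
\qquad\|Z\Lambda P\|+\|ZP\Lambda\|\lesssim\sqrt n\,\tau.
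\]
Fix such a $Z$ that also satisfies \eqref{eq:q}.
The inner products differ by
\[
Z\Lambda(\tilde z-z')=(Z\Lambda PZ^\top-\ell I)\beta+(\kappa-1)Z\Lambda P\xi.
\]
Since $1-\kappa\le|\beta|^2$, this has $L^2(\xi)$ norm $O(n\tau|\beta|)$.
The squared lengths differ by
\[
\bigl[\|z^\circ\|_\Lambda^2-\|z\|_\Lambda^2+|\beta|^2\ell\bigr]+2\ip{\Lambda p}{z^\circ}+\beta^\top(ZP\Lambda PZ^\top-\ell I)\beta.
\]
The bracket has mean zero and standard deviation $O(|\beta|^2\|P\Lambda\|_F)$.
The middle term has $L^2$ norm $O(|\Lambda p|)=O(\sqrt n\,\tau|\beta|)$.
The last term is $O(n\tau|\beta|^2)$.
By \eqref{eq:beta}, Lemma~\ref{lem:smooth} applies to $z'$ and $\tilde z$ with $\eta=O(c_0)$.
Together with Lemma~\ref{lem:view}, it gives $\TV(g(z'),g(\tilde z))\le1/4$ for small $c_0$ and large $n$.

\emph{The predictor does not notice the tilt.}
Fix a Borel set $E\subset\R$, and for $p'$ in the range of $P$ put
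\[
\phi_{g,\beta}(p')=\Pr\nolimits_\xi\bigl(g(z^\circ+p')\in E\bigr).
\]
This function is $1$-Lipschitz, because $z^\circ$ has variance $\kappa^2\ge1/4$ in each direction of that range.
If $p'\sim\cN(0,|\beta|^2P)$ is drawn afresh, then $z^\circ+p'$ has exactly the law of $z$.
Consequently
\[
\Pr(g(\tilde z)\in E)-\Pr(g(z)\in E)=\E Y,\qquad Y=\phi_{g,\beta}(p)-\E_{p'}\phi_{g,\beta}(p').
\]
Since $P\Lambda\Delta=0$, the vector $\beta$ is independent of $ZP$.
So, given $\beta$, the true tilt $p$ also has law $\cN(0,|\beta|^2P)$.
It differs from $p'$ only through its dependence on $g$.

Suppose the learner has memorization at most $M$.
If $g$ and $p$ were independent given $\beta$, Gaussian concentration would make $Y$ centered and $|\beta|$-sub-Gaussian.
The Donsker--Varadhan inequality, as in \cite[Lemma~1]{XR}, therefore gives
\[
\E Y\le\frac{c_0}{\sqrt{nM}}\sqrt{2I(g;p\mid\beta)}\le\sqrt2\,c_0.
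\]
Here we used $I(g;p\mid\beta)\le I(f,U;Z)\le I(f;D\mid U)\le nM$.

Suppose instead that the learner is private.
Write $Y=\sum_kY_k$ by averaging out the summands of $p=\sum_k\beta_kPZ_k$ one at a time, with $g$ and $\beta$ held fixed.
Each $Y_k$ is at most one.
As a function of $PZ_k$, it is centered and $|\beta_k|$-Lipschitz.
If the learner is run with example $k$ replaced by $(0,0)$, then $PZ_k$ is independent of all other arguments of $Y_k$.
Privacy and Gaussian concentration give
\[
\Pr(Y_k>s\mid\beta)\le\min\bigl\{1,e^{\varepsilon-s^2/(2\beta_k^2)}\bigr\}+\delta.
\]
Integrating over $0\le s\le1$ yields $\E[Y_k\mid\beta]\le C|\beta_k|\sqrt\varepsilon+\delta$.
By \eqref{eq:beta}, $\E Y\le Cc_0+n\delta$.

In both cases $\TV(g(\tilde z),g(z))\le1/4$ for small $c_0$.
\end{proof}

\subsection{From confusion to test error}

Proposition~\ref{prop:slices} needs a shift that preserves length.
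One coordinate can absorb the change of length caused by the others.

\begin{lemma}[One compensating coordinate]\label{lem:comp}
There is a universal $c_1>0$ such that, if
\[
u\perp e_b,\qquad|u|\le c_1,\qquad|\Lambda u|\le c_1\min\{t,\lambda_b\},
\]
then the average risk is at least $c\ip\theta u^2$.
\end{lemma}

\begin{proof}
Let $F=\spn\{e_b,\theta,u,\Lambda u\}$ and $\Omega=\{a\in F:|a|\le3,\ |a_b|\ge1\}$.
For $a\in\Omega$, put
\[
q=\frac{2\ip{\Lambda u}a+u^\top\Lambda u}{\lambda_b},\qquad
a'=a+u+\Bigl(\sign(a_b)\sqrt{a_b^2-q}-a_b\Bigr)e_b.
\]
Then $|q|\le7|\Lambda u|/\lambda_b\le1/2$, $a'^\top\Lambda a'=a^\top\Lambda a$, and $|\Lambda(a'-a)|\le8|\Lambda u|$.
So Proposition~\ref{prop:slices} applies for small $c_1$.

The number $q$ does not depend on $a_b$.
Reversing the sign of $a_b$ therefore reverses the $e_b$ component of $a'-a$.
Hence $|\ip\theta{a'-a}|\ge|\ip\theta u|=:2h$ on at least half of the Gaussian measure of $\Omega$.

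Let $\pi(a)=\Pr(|g(a+\xi)-\ip\theta a|\ge h)$.
Since $\theta\in F$, the average risk is at least $h^2\E\pi(a)$ for standard Gaussian $a$ on $F$.
On the half just described, the proposition gives $\pi(a)+\pi(a')\ge1/2$.
The map $a\mapsto a'$ is injective on $\Omega$, has bounded range, and has Jacobian $|a_b|/\sqrt{a_b^2-q}\in[1/2,2]$.
Thus $\E[\pi(a')\mathbf 1_\Omega]\lesssim\E\pi(a)$, and so $\E\pi(a)\ge c$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:mem} and~\ref{thm:dp}]
Every learner has risk at least $\cR_n(\infty)$.
It remains to obtain $B^\flat(t)$.
Put $m_i=\min\{1,t^2/\lambda_i^2\}$ and $B'=\sum_{i\ge2}\theta_i^2m_i$.

If $B'>0$, apply Lemma~\ref{lem:comp} with $b=1$ and $u_i=c_1\theta_im_i/\sqrt{B'}$ for $i\ge2$.
Its hypotheses hold because $m_i\le1$ and $m_i\lambda_i^2\le\min\{t,\lambda_1\}^2$.
The risk is at least $cB'$.

Next take $b=2$ and $u=c_1e_1\min\{t,\lambda_2\}/\lambda_1$.
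The risk is at least $c\,\theta_1^2m_1\lambda_2^2/\lambda_1^2$.

Finally, take $F=\spn\{e_1,\theta\}$, $a'=a-2a_1e_1$, and $s=c_1\sqrt{m_1}$.
Proposition~\ref{prop:slices} applies on $\{|a|\le3,\ s/2\le|a_1|\le s\}$, which has Gaussian measure at least $cs$.
The map $a\mapsto a'$ preserves this measure and changes the target by at least $|\theta_1|s$.
As in Lemma~\ref{lem:comp}, the risk is at least $c\,\theta_1^2m_1^{3/2}$.
Averaging the three bounds completes the proof.
\end{proof}

\section{Any learner can be made to forget}\label{sec:upper}

Fix a learner with $n$ examples and risk $R$, and call it the \emph{teacher}.
Fix a positive $t\ge t_n(M)$ and set
\[
\Phi=R+B(t),\qquad s=t/\sqrt M,\qquad\nu=t\sqrt M,\qquad H=\Sigma+\nu I.
\]
We construct learners with risk $O(\Phi)$.
Letting $R\downarrow\cR_n(\infty)$ and $t\downarrow t_n(M)$ then gives the theorems.

For the analysis, work in the eigenbasis of $\Sigma$.
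Split it into the head $h=\{i:\lambda_i>t\}$ and the tail $T$.
The definition of $t_n(M)$ gives
\begin{equation}\label{eq:split}
|h|\le2n,\qquad\tr\Lambda_T^2\le2nt^2,\qquad\tr\Lambda_T\le2n\nu.
\end{equation}
Beyond the teacher and the budget, the constructions use only the numbers $t$, $\tr\Lambda_T$, and $\Phi$.

\subsection{Distillation to a linear predictor}

\begin{proposition}[Distillation]\label{prop:distill}
There is a learner that uses $19n$ examples and returns a vector $\hat u$ with
\[
\E\|\hat u-w\|_\Sigma^2\lesssim\Phi,\qquad\E\|\hat u-w_h\|_H^2\lesssim M\Phi
\]
for every $U$.
If $\sigma=0$, no teacher is needed and one may take $R=0$.
\end{proposition}

\begin{proof}
Since $\|w_T\|_\Sigma^2\le\Phi$ and $H\preceq M(\Sigma+sI)$, it suffices to prove $\E\|\hat u-w_h\|_{\Sigma+sI}^2\lesssim\Phi$.

\emph{One student.}
Train the teacher.
Take $m=4n$ fresh inputs, with matrix $X=Z\Lambda^{1/2}$, and let $\hat y$ be the teacher's predictions on them.
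If $\sigma=0$, use their true labels instead.
Then $\hat y=X_hw_h+e$ with $\E|e|^2\le2m\Phi$.
Put $\ell=\tr\Lambda_T$ and
\[
K=(XX^\top-\ell I)_++mtI,\qquad\alpha=K^{-1}\hat y,\qquad u=X^\top\alpha,
\]
where $(\cdot)_+$ is the positive part of a symmetric matrix.

Write $K=X_hX_h^\top+A$.
Then $\|A\|\le2\|X_TX_T^\top-\ell I\|+mt$.
Let $\Gamma\ge1$ be the least number such that
\[
\|A\|\le\Gamma mt,\qquad\sigma_{\min}(Z_h)\ge\sqrt m/\Gamma,\qquad\|X_T(\Lambda_T+sI)X_T^\top\|\le\Gamma^2mt^2.
\]
We have $\E\Gamma^8\lesssim1$.
For the first and third conditions, this follows from \eqref{eq:hw}, \eqref{eq:split}, and $s\nu=t^2$.
For the second, use $\Pr(\sigma_{\min}(Z_h)\le r\sqrt m)\le(Cr)^{m/2}$, valid for $|h|\le m/2$ \cite[Proposition~10.4]{HMT}.

Let $\alpha_0=Z_h(Z_h^\top Z_h)^{-1}\Lambda_h^{-1}\theta_h$.
Then $X_h^\top\alpha_0=w_h$ and $|\alpha_0|\le\Gamma\sqrt\Phi/(t\sqrt m)$.
Direct substitution gives
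\[
K(\alpha-\alpha_0)=e-A\alpha_0,\qquad X_h(u_h-w_h)=e-A\alpha.
\]
With $b=|e|/\sqrt m+\sqrt\Phi$, we obtain in turn
\[
|\alpha|\le\frac{2\Gamma^2b}{t\sqrt m},\qquad\|u_h-w_h\|_\Sigma\le3\Gamma^4b,\qquad\|u_T\|_{\Sigma+sI}\le2\Gamma^3b.
\]
On the head, $\Sigma+sI\preceq2\Sigma$.
Cauchy--Schwarz now gives $\E\|u-w_h\|_{\Sigma+sI}\lesssim\sqrt\Phi$.

\emph{Three students.}
Repeat the construction three times independently, with errors $b_1,b_2,b_3$ in this norm.
Their median $b_*$ satisfies $b_*^2\le\sum_{i<j}b_ib_j$, so $\E b_*^2\lesssim\Phi$.
Measure the three pairwise distances with $\widehat\Sigma+sI$, where $\widehat\Sigma$ is the sample covariance of $m$ more inputs.
Return either member of the closest pair.

That pair shares a member with the two most accurate students.
The output therefore has error at most $(1+2\Gamma')b_*$, where $\Gamma'$ is the ratio of the largest to the smallest distortion of the three distances.
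Given the students, each squared distortion lies between $1$ and a $\chi_m^2/m$ variable.
So $\Gamma'$ has bounded conditional second moment.
\end{proof}

\subsection{Hiding the residue}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mem}]
Let $\widehat\Sigma$ be the sample covariance of $m=4n$ fresh inputs, with latent matrix $Z$.
Put $Q=\widehat\Sigma+\nu I$ and $v=\Phi/n$.
Return the linear predictor
\[
\hat u+\sqrt v\,\eta,\qquad\eta\sim\cN(0,Q^{-1}).
\]

We first show that $\E\tr(\Sigma Q^{-1})\lesssim n$.
Given the inputs, $Q^{-1}\preceq I/\nu$ and $\operatorname{rank}\widehat\Sigma\le m$ imply
\[
\E\|\eta_T\|_\Sigma^2\le2n,\qquad\E\|\eta_T\|_{\widehat\Sigma}^2\le\tr\widehat\Sigma_T/\nu,\qquad\E\|\eta\|_{\widehat\Sigma}^2\le m.
\]
Also $\|\eta_h\|_\Sigma^2\le2m\,\sigma_{\min}(Z_h)^{-2}\bigl(\|\eta\|_{\widehat\Sigma}^2+\|\eta_T\|_{\widehat\Sigma}^2\bigr)$.
The claim follows from Cauchy--Schwarz and $\E(\tr\widehat\Sigma_T)^2\le3(\tr\Lambda_T)^2$.
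So the noise adds $O(\Phi)$ to the risk.

Mutual information is at most the expected divergence from any fixed reference law.
With the reference $\cN(w_h,vH^{-1})$, this gives
\[
2I(f;D)\le\frac{\E\|\hat u-w_h\|_H^2}v+\E\tr\bigl((\Sigma-\widehat\Sigma)Q^{-1}\bigr)+\E\log\det(QH^{-1}).
\]
The first term is $O(nM)$ and the second is $O(n)$.
The third is nonpositive by concavity, because $\E Q=H$.
With $Cn$ examples in total, the memorization is at most $M$.
\end{proof}

\subsection{From average forgetting to differential privacy}

Privacy must protect every example in every dataset.
Lemma~\ref{lem:delete} spreads the variance of $\hat u$ evenly over the examples of a Gaussian sample.
A private test then handles all other datasets.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dp}]
Take $M=\varepsilon$, $v=\Phi/n$, and $l=\log(n/\delta)$.
Choose integers $k_0\asymp l$, $q\asymp l^2$, and $p\asymp nl^6$, in that order, with sufficiently large constants.
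Split $2p$ examples into two halves.

For an index set $S$ missing at most $2k_0+1$ examples, let $u_S$ be the average from Lemma~\ref{lem:delete} of the learner in Proposition~\ref{prop:distill}, computed on the first-half examples in $S$.
We average over that learner's internal randomness as well.
Put
\[
Q_S=\nu I+\frac1p\sum_{k\in S,\ k>p}x_kx_k^\top.
\]

\emph{The algorithm.}
Call $S$ \emph{stable} if, for every $S'\subseteq S$ missing at most $2k_0$ of the $2p$ examples and every $k\in S'$,
\begin{equation}\label{eq:stable}
\|u_{S'}-u_{S'\setminus k}\|_{Q_{S'}}^2\le\frac{C_1\varepsilon\Phi}p,\qquad
\tr\bigl(Q_{S'\setminus k}^{-1}(Q_{S'}-Q_{S'\setminus k})\bigr)\le\frac{C_1nl}p.
\end{equation}
Let $j(D)$ be the fewest deletions that leave a stable set, capped at $k_0$.
Draw $i\in\{0,\dots,k_0-1\}$ with probability proportional to $e^{-|i-k_0/2|/2}$.
If $i<j(D)$, return zero.
Otherwise take a largest stable set $S$ and return a draw from $\cN(u_S,vQ_S^{-1})$.

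\emph{Privacy.}
Let $D$ and $D'$ differ at index $k$.
Stability passes to subsets and depends only on the examples retained, so $|j(D)-j(D')|\le1$.
The test is therefore $(1/2,\delta/2)$-private.
If either value is $k_0$, both runs return zero with probability at least $1-\delta/2$.

Otherwise the runs use stable sets $S_1$ and $S_2$.
The set $(S_1\cap S_2)\setminus k$ is common to both datasets and misses fewer than $2k_0$ examples.
Chain \eqref{eq:stable} from each $S_i$ down to it, and put
\[
E=Q_{S_1}^{-1/2}Q_{S_2}Q_{S_1}^{-1/2}-I,\qquad b=v^{-1/2}Q_{S_1}^{1/2}(u_{S_1}-u_{S_2}).
\]
The nuclear norm of $E$ is $O(k_0nl/p)=O(l^{-4})$, and $|b|^2=O(k_0^2\varepsilon n/p)=O(\varepsilon l^{-4})$.
Under the first output law, the log likelihood ratio is
\[
\tfrac12\bigl[(\xi+b)^\top(I+E)(\xi+b)-|\xi|^2-\log\det(I+E)\bigr],\qquad\xi\sim\cN(0,I).
\]
With probability $1-\delta/2$ this is $O(l^{-3}+|b|\sqrt l+|b|^2)$, which is at most $\varepsilon/2$ since $l$ is large.
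Composition with the test gives $(\varepsilon,\delta)$-privacy.

\emph{Accuracy.}
By \eqref{eq:split}, the vectors $H^{-1/2}x_k$ have covariance of norm at most one and trace at most $4n$.
Gaussian norm and covariance concentration \cite{KL} give, with probability $1-\delta^2$,
\[
\max_k\|x_k\|_{H^{-1}}^2\lesssim nl,\qquad\tfrac34H\preceq Q_{[2p]}\preceq\tfrac54H.
\]
Hence $H/2\preceq Q_S\preceq2H$ for all the sets considered, and the second condition in \eqref{eq:stable} holds.
There are at most $(2p+1)^{2k_0+1}$ pairs $(S',k)$.
Lemma~\ref{lem:delete} in the $H$-norm, with variance $O(\varepsilon\Phi)$, gives the first condition for all of them with probability $1-\delta^2$.

On these events $j(D)=0$, and the algorithm uses the whole sample.
Jensen's inequality gives $\E\|u_{[2p]}-w\|_\Sigma^2\lesssim\Phi$.
The noise adds at most $2v\tr(\Sigma H^{-1})\le8\Phi$.
Finally, clip predictions to $\pm3|\theta|\sqrt{\log(1/\delta)}$.
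Clipping and the failure events together contribute $O(\delta|\theta|^2)$.
\end{proof}

\section{Discussion: what the interpolation threshold measures}\label{sec:disc}

The single-spike model now has three phases that do not depend on the learner.
Below $d/\gamma^2$, nothing generalizes.
Between $d/\gamma^2$ and $d/\gamma$, generalization requires unbounded memorization per example.
Above $d/\gamma$, one nat per example suffices, and private learning follows a polylogarithmic factor later.

The middle phase also limits Bayesian and equilibrium training of neural networks.
Take any architecture, any prior $\mu$ on its weights, and any temperature $T_0$.
Draw $f$ from the law proportional to $\exp(-\sum_k(f(x_k)-y_k)^2/T_0)\,d\mu$.
Its divergence from $\mu$ is at most the negative logarithm of the normalizing constant.
So its memorization is at most
\[
1+\frac1n\sup_U\E\log\frac1{\mu\{\text{mean squared training error}\le T_0\}}.
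\]
By Corollary~\ref{cor:spike}, the draw cannot generalize in the window unless this quantity is much larger than $1/\rho^2$.
A prior under which the sample is easy to fit must wait for the interpolation threshold.

Several questions remain.
Ranade and Sahai ask whether ordinary gradient descent finds their nonlinear escape.
We determine what any such escape must store, but we do not settle that dynamical question.
Our proofs use Gaussian inputs.
The reduction in Theorem~\ref{thm:mem} is efficient, whereas the private algorithm is not.
We also do not determine the sharp dependence on $\varepsilon$ as $\varepsilon\to0$.

\section{Related perspectives}\label{sec:related}

\paragraph{Memorization.}
Feldman \cite{Fel} showed that long-tailed tasks can force memorization.
Our measure of it is that of Brown et al.\ \cite{BBFST}, and Attias et al.\ \cite{Att} prove related tradeoffs in convex optimization.
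The closest result is due to Feldman, Kornowski, and Lyu \cite{FKL}.
They use strong data-processing inequalities to trade memorization against sample size in particular binary classification problems.
Corollary~\ref{cor:spike} is a regression counterpart of their Gaussian example.
These works exhibit tasks that require memorization.
Theorem~\ref{thm:mem} determines the tradeoff across Gaussian regression problems.

\paragraph{Private regression.}
Cai, Wang, and Zhang \cite{CWZ} established dimension-dependent rates by tracing arguments, which go back to fingerprinting \cite{BUV}.
Later estimators handle unknown covariance with nearly linearly many samples in $d$ \cite{LKO,ISSP}.
Dimension-free upper bounds are known under spectral decay \cite{Li}.
We know of no earlier matching bounds that adapt to both the spectrum and the target.
The private case of Proposition~\ref{prop:slices} is in the tracing tradition, but it perturbs the test point.
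This is what accommodates nonlinear outputs and noiseless labels.
For mean estimation, dimension-free private rates are available with known covariance \cite{Dag} and impossible without it \cite{Gau}.
Theorem~\ref{thm:dp} shows that prediction needs no knowledge of the eigenvectors.

\paragraph{Implicit regularization and anti-shrinkage.}
The head--tail analysis comes from \cite{BLLT,TB}.
Instance-wise comparisons among ridge, gradient methods, and principal component regression appear in \cite{Wu,Kim}.
The student in Proposition~\ref{prop:distill} subtracts the tail trace from the Gram matrix, as do negative ridge \cite{TB} and de-floored principal component regression \cite{Zhao}.
The reflection in Lemma~\ref{lem:view} adapts the argument of \cite{RS}, who also observed that misfitting exposes training membership.

\paragraph{Ingredients of the private learner.}
Teacher--student transfer is familiar from \cite{PATE}, and stabilization by averaging from \cite{SBW}.
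Noise shaped by the sample covariance appears in \cite{BGSUZ,ISSP}.
Our test is propose--test--release \cite{DL} with the stable subsets of Kohli and Laskowski \cite{KoL}.
The further step here is to mix Gaussian examples with random signs, which turns average stability into stability under every deletion.

\appendix

\section{Nearby Gaussian quadratics have nearby laws}

Estimates of this kind are known \cite{NP}.
We include a proof of the form we need.

\begin{lemma}\label{lem:quad}
Let $X$ and $Y$ be polynomials of degree at most two in a standard Gaussian vector, both of variance at least $s^2$.
Then $\TV(X,Y)\lesssim(\E|X-Y|/s)^{1/4}$.
\end{lemma}

\begin{proof}
First let $\operatorname{Var}X=1$ and put $\Gamma=|\nabla X|^2$.
Then $\E\Gamma\ge1$ and $\|\nabla^2X\|_F\le\sqrt2$.
The Carbery--Wright inequality \cite{CW} for the quadratic $\Gamma$ gives $\Pr(\Gamma\le r)\lesssim\sqrt r$.

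Fix a Borel set $E$, a shift $|h|\le1$, and $0<r\le1$.
Put $\Psi(x)=\int_x^{x+h}\mathbf 1_E$ and $W=\nabla X/(\Gamma+r)$.
Then
\[
\Pr(X+h\in E)-\Pr(X\in E)=\E\Psi'(X)=\E\frac{r\,\Psi'(X)}{\Gamma+r}+\E\ip{\nabla\Psi(X)}W.
\]
The first term is $O(\sqrt r)$.
By Gaussian integration by parts, the second is at most
$|h|(\E|W|^2+\E\|\nabla W\|_F^2)^{1/2}=O(|h|/r)$.
Taking $r=|h|^{2/3}$ gives $\TV(X,X+h)\lesssim|h|^{1/3}$.

In general, add independent $\cN(0,b^2)$ noise to $X$ and $Y$.
The triangle inequality gives $\TV(X,Y)\lesssim(b/s)^{1/3}+\E|X-Y|/b$.
Optimize over $b$.
\end{proof}

\section{Mixing examples makes every deletion small}

\begin{lemma}\label{lem:delete}
Let $A$ map $m$ independent copies of a centered Gaussian vector into a Euclidean space, with variance at most $V$.
Let $q\ge2$ be an integer and $r=16q^3$.
For blocks $D_1,\dots,D_r$ of $m$ rows each, define
\[
\psi(D_1,\dots,D_r)=\E_\omega A\Bigl(r^{-1/2}\sum_j\omega_jD_j\Bigr),\qquad\omega\text{ uniform on }\{\pm1\}^r.
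\]
Let $u_S$ be the average of $\psi$ over all ordered selections of $mr$ rows from a sample $S$.
If $|S|=p\ge2mr$ and $k\in S$, then
\[
\Pr\Bigl(\|u_S-u_{S\setminus k}\|>3\sqrt{V/p}\Bigr)\le2^{1-q}.
\]
Moreover, each argument of $A$ in this average has the law of a true sample.
\end{lemma}

\begin{proof}
The last claim is the rotation invariance of Gaussian measure.

Consider a $U$-statistic $U_p$ with any kernel $\varphi$ of order $a\le p/2$.
Hoeffding's decomposition \cite{Hoe} gives $\operatorname{Var}U_p=\sum_{j\ge1}v_j\binom aj/\binom pj$, where $v_j\ge0$ and $\sum_jv_j\le\operatorname{Var}\varphi$.
Since $U$-statistics form a reverse martingale,
\begin{equation}\label{eq:ustat}
\E\|U_{p-1}-U_p\|^2=\sum_{j=1}^av_j\frac{\binom aj}{\binom pj}\frac j{p-j}\le\frac{\operatorname{Var}\varphi}p.
\end{equation}

Let $A_i$ and $\psi_i$ be the Hermite components of degree $i$.
Mehler's formula and Khintchine's inequality give
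\[
\E\|\psi_i\|^2=\E\bigl(\ip\omega{\omega'}/r\bigr)^i\cdot\E\|A_i\|^2,\qquad\E\bigl|\ip\omega{\omega'}/r\bigr|^i\le(i/r)^{i/2}.
\]
Let $\Delta_i$ be the degree-$i$ component of $u_S-u_{S\setminus k}$, and apply \eqref{eq:ustat} to each $\psi_i$.
Gaussian hypercontractivity, which also holds for vector values, gives $\|\Delta_i\|_{L^q}\le q^{i/2}\|\Delta_i\|_{L^2}$ \cite{Jan}.
Hence
\[
\Bigl\|\sum_{1\le i\le q}\Delta_i\Bigr\|_{L^q}\le\sum_{i\ge1}q^{i/2}(q/r)^{i/4}\sqrt{V/p}=\sqrt{V/p}.
\]
Since $|\ip\omega{\omega'}/r|\le1$, we also have $\E\|\sum_{i>q}\Delta_i\|^2\le(q/r)^{q/2}V/p\le2^{-q}V/p$.
Apply Markov's inequality to the two parts, at levels $2\sqrt{V/p}$ and $\sqrt{V/p}$.
\end{proof}

\end{document}
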